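\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
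\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Concentration of Random Feature Matrices\\ in All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of random feature regression is governed by the extreme singular values of the feature matrix. Chen, Schaeffer and Ward showed that the Gram matrix of $N$ Fourier features is within $2\eta$ of the identity, with failure probability of order $\delta$, given $m\gtrsim\eta^{-2}N\log(2N/\delta)$ Gaussian samples in dimension $d\gtrsim\log(N/\delta)$. We prove that $m\gtrsim\eta^{-2}(N+\log(1/\delta))$ samples suffice, that the constant $4$ in their variance condition can be replaced by any number larger than $1$, and that both improvements are optimal. We then drop all distributional assumptions. For any bounded activation and any laws of the data and the weights, we determine the root-mean-square distance from the Gram matrix to the identity, up to a constant factor, in terms of two kernel matrices. For Gaussian inputs this leads to explicit necessary and sufficient conditions for concentration, with no restriction on the dimension.
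\end{abstract}

\section{Introduction}

The random feature method \cite{RR} replaces a kernel machine by a linear model in $N$ randomly chosen functions $\phi(\cdot,\bomega_k)$. Fitting this model at data points $\bx_1,\dots,\bx_m$ is a least squares problem with the matrix
\[
\A\in\CC^{m\times N},\qquad \A_{j,k}=\phi(\bx_j,\bomega_k).
\]
The principal example is the Fourier feature $\phi(\bx,\bomega)=\exp(i\langle\bx,\bomega\rangle)$ on $\R^d\times\R^d$. When $m^{-1}\A^*\A$ is near the identity, the problem is well-conditioned and its risk can be bounded \cite{CS}. In this work we ask exactly when this happens.

The limiting spectrum of such matrices, with $m$, $N$ and $d$ proportional, was found in \cite{PW,LLC}. In \cite{MMM}, the singular values were controlled under hypercontractivity assumptions and a polynomial gap between $m$ and $N$. Non-asymptotic bounds for Lipschitz activations and nearly orthogonal data were given in \cite{WZ}. For general kernel matrices, \cite{KRM} obtained upper and lower bounds on the norm through an associated correlation kernel, with logarithmic factors in the upper bound.

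For Fourier features, \cite{CS} proved concentration near the identity when both inputs are Gaussian. Chen, Schaeffer and Ward \cite{CSW} allowed one input to be subgaussian. With data from $\mathcal N(\boldsymbol0,\frac{\gamma^2}{d}\bI_d)$ and weight components of variance $\sigma^2$, their main theorem gives $\|m^{-1}\A^*\A-\bI_N\|\le2\eta$ with probability at least $1-3\delta$ provided that
\begin{equation}\label{eq:old}
d\ge C_1\log\frac N\delta,\qquad \gamma^2\sigma^2\ge4\log\frac{2N}{\eta},\qquad m\ge C_2\eta^{-2}N\log\frac{2N}{\delta}.
\end{equation}
Versions for separated data and other weight distributions appear in \cite{LNS,YS}. The proofs in \cite{CSW,LNS,YS} use the matrix Bernstein inequality, which forces the complexity ratio $m/N$ (or its reciprocal) to grow logarithmically.

\subsection{Our Contributions}

We first replace \eqref{eq:old} by optimal conditions. The product $N\log(2N/\delta)$ becomes the sum $N+\log(1/\delta)$, as for a matrix with independent Gaussian entries, although a row of $\A$ may depend on only $O(\log N)$ Gaussian variables. The variance condition is obtained with its sharp leading constant.

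Next, we prove a two-sided estimate, free of logarithms, for every bounded activation and every pair of sampling distributions. It shows that the error is determined by the complexity ratio and by the two kernel matrices obtained by averaging over one input at a time. Finally, we apply this estimate to Gaussian inputs and identify all sequences of parameters $(m,N,d,\gamma,\sigma)$ for which the Gram matrix converges to the identity. This includes fixed and slowly growing $d$, which \eqref{eq:old} excludes.

\subsection{Notation}

We assume $N\ge2$ and write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and $\|\bB\|_{L^r}=(\E\|\bB\|^r)^{1/r}$. The $j$-th column of $\A^*$ is $\ba_j$, so that $\A^*\A=\sum_j\ba_j\ba_j^*$, and $\A_S$ consists of the rows of $\A$ indexed by $S$. All data points and weights are mutually independent. The two kernel matrices are
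\[
\bK=\E_{\bx}\Big[\frac1m\A^*\A\Big]\in\CC^{N\times N},\qquad
\bL=\E_{\bomega}\Big[\frac1N\A\A^*\Big]\in\CC^{m\times m}.
\]
Thus $\bK$ depends only on the weights and $\bL$ only on the data. We abbreviate $s=\gamma^2\sigma^2$ and $t=\sqrt{s/d}$. Positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

\section{Summary of Main Results}

We begin with the setting of \cite{CSW}, then pass to arbitrary inputs, and end with the threshold for Gaussian inputs.

\subsection{Concentration with Subgaussian Inputs}

A real random variable $X$ is \emph{standardized subgaussian} with parameters $\beta,\kappa$ if it has mean zero, variance one, and $\PP(|X|\ge y)\le\beta e^{-\kappa y^2}$ for all $y>0$.

\begin{theorem}[Optimal Concentration in the Underparameterized Setting]\label{thm:under}
Let $\A_{j,k}=\exp(i\langle\bx_j,\bomega_k\rangle)$, where $\bx_j\sim\mathcal N(\boldsymbol0,\frac{\gamma^2}{d}\bI_d)$ and the components of the vectors $\bomega_k/\sigma$ are independent and standardized subgaussian with parameters $\beta,\kappa$. There are a constant $C_1=C_1(\beta,\kappa)$ and a universal constant $C_2$ with the following property. If $\delta,\eta,\varepsilon\in(0,1)$ and
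\begin{align}
&d\ge C_1\varepsilon^{-2}\log(N/\delta),\label{eq:d}\\
&(1-\varepsilon)\gamma^2\sigma^2\ge\log(N/\eta),\label{eq:s}\\
&m\ge C_2\eta^{-2}\big(N+\log(1/\delta)\big),\label{eq:m}
\end{align}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\Big\|\frac1m\A^*\A-\bI_N\Big\|\le2\eta .
\end{equation}
If $\eta\ge2\delta$, then on the same event $\|m^{-1}\A^*\A-\E_{\bx,\bomega}[m^{-1}\A^*\A]\|\le2\eta$.
\end{theorem}

The choice $\varepsilon=3/4$ already contains \cite[Theorem 2.1]{CSW}, up to the values of $C_1$ and $C_2$. The proof there uses the dimension to separate pairs of weights. The same dimension in fact keeps every sparse integer combination of the weights away from zero, and this makes the features behave like independent variables up to a certain moment. Exchanging the two inputs gives the companion statement.

\begin{theorem}[Optimal Concentration in the Overparameterized Setting]\label{thm:over}
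Let $\A_{j,k}=\exp(i\langle\bx_j,\bomega_k\rangle)$, where $m\ge2$, $\bomega_k\sim\mathcal N(\boldsymbol0,\sigma^2\bI_d)$, and the components of the vectors $\sqrt d\,\bx_j/\gamma$ are independent and standardized subgaussian with parameters $\beta,\kappa$. If \eqref{eq:d}--\eqref{eq:m} hold with $m$ and $N$ interchanged, then both conclusions of Theorem \ref{thm:under} hold for $N^{-1}\A\A^*$, with $\bI_m$ in place of $\bI_N$.
\end{theorem}

\subsection{Concentration with Arbitrary Inputs}

\begin{theorem}[Two-Sided Estimate]\label{thm:two}
Let the data be i.i.d.\ with law $\mu$ and the weights i.i.d.\ with law $\rho$, on arbitrary measurable spaces. Let $\A_{j,k}=\phi(\bx_j,\bomega_k)$, where $\phi$ is measurable, $|\phi|\le B$ and $\E|\phi(\bx,\bomega)|^2=1$. For $m\ge1$ and $2\le r\le2N^{1/7}$, put
\[
\Delta_r=\sqrt{\frac Nm}+\|\bK-\bI_N\|_{L^r}+\frac Nm\|\bL\|_{L^r}.
\]
Then, with a constant $C_B$ depending only on $B$,
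\[
\frac16\,\Delta_r\le\Big\|\frac1m\A^*\A-\bI_N\Big\|_{L^r}\le C_B\,\Delta_r .
\]
\end{theorem}

The three terms measure sampling noise, correlation between features, and correlation between data points. For Fourier features, one scalar bounds the last two.

\begin{corollary}[Fourier Features with Arbitrary Inputs]\label{cor:chi}
Let $\phi(\bx,\bomega)=\exp(i\langle\bx,\bomega\rangle)$, let $\mu,\rho$ be any distributions on $\R^d$, and define $\chi\ge0$ by $\chi^2=\E\exp(i\langle\bx_1-\bx_2,\bomega_1-\bomega_2\rangle)$. For $m\ge N$,
\[
\Big\|\frac1m\A^*\A-\bI_N\Big\|_{L^2}\le C\Big(\sqrt{\frac Nm}+N\chi\Big).
\]
\end{corollary}

For example, suppose that $\sqrt d\,\bx/\gamma$ and $\bomega/\sigma$ each have i.i.d.\ components of variance one. Then $\chi^2=\varphi(t)^d$, where $\varphi$ is the characteristic function of a symmetric variable of variance $4$, so $\varphi(t)=1-2t^2+o(t^2)$. Hence $\chi\le e^{-(1-\varepsilon)s}$ once $d\ge C's$, where $C'$ depends on $\varepsilon$ and the two component laws. In that case \eqref{eq:s} and $m\ge\eta^{-2}N$ give a root-mean-square error of at most $C\eta$. Neither input has to be Gaussian or to have more than two moments.

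\subsection{The Threshold for Gaussian Inputs}

\begin{theorem}[Necessary and Sufficient Conditions]\label{thm:iff}
Let $\A_{j,k}=\exp(i\langle\bx_j,\bomega_k\rangle)$ with $\bx_j\sim\mathcal N(\boldsymbol0,\frac{\gamma^2}{d}\bI_d)$ and $\bomega_k\sim\mathcal N(\boldsymbol0,\sigma^2\bI_d)$. Let $N\to\infty$, with $m,d\ge1$ and $\gamma,\sigma>0$ depending on $N$ in any way. Then $\|m^{-1}\A^*\A-\bI_N\|\to0$ in probability if and only if $m/N\to\infty$ and
\begin{equation}\label{eq:iff}
N\left(\frac{1+\sqrt{1+4\gamma^2\sigma^2/d}}{2}\right)^{-d}\longrightarrow0,
\qquad
\frac{\gamma^2\sigma^2}{N^{4/d}}\longrightarrow\infty .
\end{equation}
In that case the convergence also holds in mean square.
\end{theorem}

The first condition in \eqref{eq:iff} excludes a large eigenvalue produced by many weak correlations, and the second excludes a pair of nearby weights. For fixed $d$, \eqref{eq:iff} reduces to $s/N^{4/d}\to\infty$. For $d\sim\alpha\log N$, the transition is at $s\sim\alpha e^{1/\alpha}(e^{1/\alpha}-1)\log N$. For $d\ge\log^2N$, \eqref{eq:iff} reduces to $s-\log N\to\infty$.

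\subsection{Comparison with Similar Results}

Theorem 3.1 of \cite{CS} concerns Gaussian inputs, for which $\chi=(1+4s/d)^{-d/4}$. It assumes $N\chi\le\sqrt\delta\,\eta$ and the sample size in \eqref{eq:old}. Corollary \ref{cor:chi} gives a mean-square version for all distributions without the logarithm. Theorem \ref{thm:iff} shows that the condition on $\chi$ is not necessary either. At $d\sim\log N$ it asks for $s\approx13.4\log N$, while the transition is at $s\approx4.7\log N$.

The bound in \cite[Theorem 2.3]{WZ} has no explicit logarithm, but it is proportional to the squared Lipschitz constant times the squared norm of the fixed input matrix. In the present scaling this factor is of order $s\max\{1,N/d\}$. It therefore requires $m/N\gtrsim\log^2N$ even when $d\ge N$, and $m/N\gtrsim N^2$ when $d\asymp\log N$. General covariance estimates \cite{GLPT,Tik} give the rate $\sqrt{N/m}$ when the marginals of the rows have more than four bounded moments, with a failure probability that is polynomial in the size of the matrix. For Theorem \ref{thm:under} we must establish such moment bounds, and we need a covariance estimate with the optimal dependence on $\delta$. In Theorem \ref{thm:two} no moment bounds on the marginals are assumed.

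Several of our techniques have known sources. The expansion of even moments in Theorem \ref{thm:mom} is in the style of the theory of lacunary series \cite{Rudin}. The reduction to sparse norms in Theorem \ref{thm:cov} goes back to \cite{Bou,ALPT}, and the halving recursion is adapted from \cite{GLPT}. Lemma \ref{lem:sign} treats a random matrix as a sum of creation and annihilation operators on polynomials of low degree, a method developed for Gaussian series in \cite{BKNPW}. The combination of decoupling and a matrix Khintchine bound in Theorem \ref{thm:gauss} is also used in \cite{KRM}.

\section{Sharpness of the Conditions}\label{sec:sharp}

We first record two facts about Fourier features with fixed weights. The first is
\begin{equation}\label{eq:noise}
\PP_{\bx}\Big(\|m^{-1}\A^*\A-\bI_N\|\ge c\sqrt{N/m}\Big)\ge c .
\end{equation}
Indeed, for $k\ne1$ the entry $S_k=(\A^*\A)_{k,1}$ is a sum of $m$ i.i.d.\ unimodular variables, say with mean $\theta$. Thus $\E|S_k|^2\ge\max\{m,m^2|\theta|^2\}$ and $\E|S_k|^4\le C(m^2+m^4|\theta|^4)$. The Paley--Zygmund inequality gives $\PP(|S_k|^2\ge m/2)\ge2c$. With probability at least $c$, this event occurs for at least a fraction $c$ of the indices $k\neq1$, and the norm of the first column yields \eqref{eq:noise}. The second fact is that, for a unit vector $\bv$, the bound $|\ba_j^*\bv|^2\le N$ implies
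\begin{equation}\label{eq:var}
\operatorname{Var}_{\bx}\big(m^{-1}\|\A\bv\|^2\big)\le\frac Nm\,\bv^*\bK\bv .
\end{equation}

\begin{theorem}[Optimality]
Consider the model of Theorem \ref{thm:under}, with $\delta$ and $\eta$ below a small universal constant.
\begin{enumerate}
\item[(a)] If \eqref{eq:conc} holds with probability at least $1-\delta$, then $m\ge c\eta^{-2}(N+\log(1/\delta))$. If in addition the weights are uniform on $\{\pm\sigma\}^d$, then $d\ge c\log(N/\delta)$.
\item[(b)] If \eqref{eq:d} and \eqref{eq:m} hold with large enough $C_1,C_2$, and $(1+\varepsilon)\gamma^2\sigma^2\le\log\frac{N-1}{3\eta}$, then \eqref{eq:conc} fails with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The bound $m\ge c\eta^{-2}N$ follows from \eqref{eq:noise}. Given the weights, $m^{-1}(\A^*\A)_{1,2}$ is an average of variables $e^{i\theta g_j}$, with $\theta\ge0$ and independent standard normal $g_j$. If $\theta\le1$, its real part has mean above $1/2$ and so exceeds $1/4$ with probability at least $1/3$. If $\theta>1$, then $\sin(\theta g_j)$ is symmetric with variance above $0.43$. With probability at least $1/10$, at least $m/10$ of these sines then have modulus at least $1/2$. Conditioning on the moduli and using Lemma \ref{lem:MS}, we find in both cases that \eqref{eq:conc} fails with probability at least $ce^{-Cm\eta^2}$. Hence $m\ge c\eta^{-2}\log(1/\delta)$. For weights uniform on $\{\pm\sigma\}^d$, two of them coincide with probability at least $c\min\{1,N^22^{-d}\}$, and then $\A^*\A$ is singular. This gives the bound on $d$.

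(b) By Lemma \ref{lem:rip} with sparsity $2$, with probability at least $3/4$ we have $\|\bomega_k-\bomega_l\|^2\le2(1+\varepsilon)\sigma^2d$ for all $k,l$. Then every entry of $\bK$ is at least $e^{-(1+\varepsilon)s}$, and the constant unit vector $\bv$ satisfies $M:=\bv^*\bK\bv\ge1+3\eta$. By \eqref{eq:var},
\[
\PP_{\bx}\big(m^{-1}\|\A\bv\|^2\le1+2\eta\big)\le\frac{NM}{m(M-1-2\eta)^2}\le\frac{4N}{m\eta^2}\le\frac14 .\qedhere
\]
\end{proof}

\begin{remark}
The term containing $\bL$ cannot be omitted from Theorem \ref{thm:two}, even for Fourier features. Let $d=N$, $\theta=1/\log N$, and let $\rho$ be uniform on $\{0,\pi\}^N$. Let $\bx$ be uniform on $\{0,1\}^N$ with probability $1-\theta$, and a uniformly chosen coordinate vector otherwise. Unless two weights coincide, $\bK=(1-\theta)\bI_N+\theta N^{-1}\bB\bB^T$, where $\bB$ is an $N\times N$ matrix of independent signs. Thus $\|\bK-\bI_N\|_{L^2}\le C\theta$. For $m\ge N$, the classical occupancy estimate shows that with high probability some coordinate vector is sampled at least $c\log N/\log\log N$ times, and $\|\bL\|$ is at least this number. When $m\sim N\sqrt{\log N}$, the first two terms of $\Delta_2$ tend to zero and the third diverges.
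\end{remark}

\section{Theoretical Analysis}

Sections \ref{sec:mom} and \ref{sec:cov} prepare Theorem \ref{thm:under}. Section \ref{sec:ker} contains the upper bound for Theorem \ref{thm:two}, and Section \ref{sec:gauss} treats the kernel matrix in Theorem \ref{thm:iff}. The pieces are assembled in Section \ref{sec:proofs}. We will use the identity
\begin{equation}\label{eq:dec}
\bB-\operatorname{diag}(\bB)=4\,\E_I[\boldsymbol P_I\bB\boldsymbol P_{I^c}],
\end{equation}
where $I$ is a uniformly random set of indices and $\boldsymbol P_I$ is the coordinate projection. We also use that the unit sphere of $\CC^k$ has a $\theta$-net with at most $(1+2/\theta)^{2k}$ points.

\subsection{Moments of Fourier Features}\label{sec:mom}

Let $\bW\in\R^{d\times N}$ have columns $\bomega_k/(\sigma\sqrt d)$, and let $h(k)=k\log(eN/k)$.

\begin{theorem}[Moment Comparison]\label{thm:mom}
Fix the weights and $k\in[N]$. Suppose that $\|\bW\bz\|^2\ge(1-\varepsilon)\|\bz\|^2$ for all $\bz\in\mathbb Z^N$ with at most $72k$ nonzero entries, and that $(1-\varepsilon)s\ge\log N$. Let $u\ge1$, with $u\le h(k)$ if $k<N$. For $\bx\sim\mathcal N(\boldsymbol0,\frac{\gamma^2}d\bI_d)$ and a unit vector $\bv\in\CC^N$, the variable $Y=\sum_lv_le^{i\langle\bx,\bomega_l\rangle}$ satisfies
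\begin{equation}\label{eq:mom}
\E|Y|^{72}\le M^{36},\qquad \E\exp\Big(\frac{u|Y|^2}{M(N+u)}\Big)\le2,
\end{equation}
where $M$ is a universal constant.
\end{theorem}

\begin{proof}
Let $q$ be a positive integer, with $q\le36k$ if $k<N$, and put $s'=(1-\varepsilon)s$. Associate with $(l_1,\dots,l_{2q})\in[N]^{2q}$ the integer vector $\bz=\sum_{j\le q}\boldsymbol e_{l_j}-\sum_{j>q}\boldsymbol e_{l_j}$, to which the hypothesis applies. Expanding the power gives
\[
\E|Y|^{2q}\le\sum|v_{l_1}\cdots v_{l_{2q}}|\,e^{-s\|\bW\bz\|^2/2}
\le\sum|v_{l_1}\cdots v_{l_{2q}}|\,e^{-s'\|\bz\|^2/2}
=\E\Big|\sum_{l=1}^N|v_l|e^{i\sqrt{s'}g_l}\Big|^{2q},
\]
where the $g_l$ are \emph{independent} standard normal variables. The last sum has mean $e^{-s'/2}\sum_l|v_l|\le1$, so Hoeffding's inequality gives $\E|Y|^{2q}\le(Cq)^q$. Taking $q=36$ proves the first claim.

If $k<N$ and $q>k$, we use $|Y|^2\le N$ to obtain
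\[
(\E|Y|^{2q})^{1/q}\le N(Ck/N)^{k/q}\le C'Ne^{-h(k)/q}\le C'Nq/u .
\]
Hence $(\E|Y|^{2q})^{1/q}\le Cq(N+u)/u$ for every $q\ge1$, whether or not $k<N$. Summing the exponential series proves the second claim.
\end{proof}

\subsection{Concentration with Optimal Failure Probability}\label{sec:cov}

The subgaussian constant in \eqref{eq:mom} may be large. We use it only on sets of rows whose entropy is below $u$, and use the fixed moment on larger sets.

\begin{theorem}[Covariance Estimate]\label{thm:cov}
Let $u\ge1$ and $n=N+u\le m$. Let $\ba_1,\dots,\ba_m\in\CC^N$ be i.i.d.\ with $\|\ba_j\|^2\le N$, and suppose that $Y=\ba_1^*\bv$ satisfies \eqref{eq:mom} for every unit vector $\bv$. With probability at least $1-5e^{-u}$,
\[
\|\A^*\A-\E\A^*\A\|\le C\sqrt{mn},
\]
where $C$ depends only on $M$.
\end{theorem}

\begin{proof}
Let $k_1$ be the largest power of two not exceeding $n$. Define
\[
D=\max_{|S|\le k_1}\|\A_S\|,\qquad
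Q(k,l)=\max\{\|\A_S\A_T^*\|:\ S\cap T=\emptyset,\ |S|\le k,\ |T|\le l\},
\]
where empty matrices have norm zero. By \eqref{eq:dec}, $D^2\le N+4Q(k_1,k_1)$. The function $H(k)=k\log(em/k)$ increases on $[1,m]$, and at most $e^{H(k)}$ subsets of $[m]$ have size at most $k$. Let $k_0$ be the largest element of $\{1,2,4,\dots,k_1\}$ with $H(k_0)<u$. If there is none, set $k_0=1/2$, so that $Q(k_0,k_0)=0$.

\emph{Step 1: small sets.} Suppose $k_0\ge1$. Consider disjoint sets $S,T$ of size at most $k_0$ and a point $\bv$ of a fixed $\frac12$-net of the unit sphere of $\CC^T$. There are at most $e^{2H(k_0)}25^{k_0}\le e^{6u}$ such triples. The vector $\by=\A_T^*\bv$ has norm at most $D$ and is independent of $\A_S$. By \eqref{eq:mom} and Markov's inequality,
\[
\PP\big(\|\A_S\by\|^2>8Mn\|\by\|^2\big)\le2^{k_0}e^{-8u}\le e^{-7u}.
\]
Therefore $Q(k_0,k_0)\le C\sqrt n\,D$ with probability at least $1-e^{-u}$.

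\emph{Step 2: larger sets.} Let $k$ be a power of two with $k_0<k\le k_1$, and put $\theta_k=k/(4k_1)$ and $z_k=M\sqrt{em/k}$. Consider a set $T$ of size at most $k$ and a point $\bv$ of a fixed $\theta_k$-net of the unit sphere of $\CC^T$. There are at most $e^{H(k)}(12m/k)^{2k}\le e^{6H(k)}$ such pairs. With $\by=\A_T^*\bv$, call $j\notin T$ exceptional if $|\ba_j^*\by|^2>z_k\|\by\|^2$. Given $\A_T$, these events are independent and have probability at most $(k/em)^{18}$. Setting $k'=\lfloor k/2\rfloor+1$, we see that more than $k/2$ indices are exceptional with probability at most
\[
\binom m{k'}\Big(\frac k{em}\Big)^{18k'}\le\Big(\frac k{em}\Big)^{16k'}\le e^{-8H(k)}.
\]
Since $2H(k)\ge u+k$, a union bound shows that, with probability at least $1-e^{-u}$, this happens for no $k$, $T$ and $\bv$.

On that event, splitting $S$ into its exceptional and remaining indices gives
\[
(1-\theta_k)\,Q(k,l)\le Q(k/2,l)+\sqrt{kz_k}\,D\qquad(l\le k).
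\]
Apply this with $l=k$ and with $l=k/2$. As $Q$ is symmetric,
\[
Q(k,k)\le(1-\theta_k)^{-2}\big(Q(k/2,k/2)+C(mk)^{1/4}D\big).
\]
We have $\sum_k\theta_k\le1/2$, so $\prod_k(1-\theta_k)^{-2}\le4$. Iterating down to $k_0$ and using Step 1 yields $Q(k_1,k_1)\le C(mn)^{1/4}D$. Thus $D^2\le N+C(mn)^{1/4}D$, which implies
\begin{equation}\label{eq:sparse}
D^2\le C\sqrt{mn}.
\end{equation}

\emph{Step 3: truncation.} Fix a $\frac14$-net of the unit sphere of $\CC^N$ with at most $e^{5n}$ points. For $\bv$ in the net let $Z_j=|\ba_j^*\bv|^2$, and put $\Lambda=\sqrt{m/n}$. Since $\E Z_j^2\le M^2$, Bernstein's inequality shows that, with probability at least $1-3e^{-6n}$,
\[
\Big|\sum_j\big(Z_j1_{\{Z_j\le\Lambda\}}-\E Z_j1_{\{Z_j\le\Lambda\}}\big)\Big|\le C(\sqrt{mn}+\Lambda n),\qquad
\#\{j:Z_j>\Lambda\}\le C\Big(\frac m{\Lambda^2}+n\Big).
\]
These bounds hold on the whole net with probability at least $1-3e^{-u}$. The indices with $Z_j>\Lambda$ can then be divided into $C$ sets of size at most $k_1$, so they contribute at most $CD^2$ to $\sum_jZ_j$. Also $m\E Z_11_{\{Z_1>\Lambda\}}\le mM^2/\Lambda$. Together with \eqref{eq:sparse}, this gives $|\sum_j(Z_j-\E Z_j)|\le C\sqrt{mn}$. The spectral norm is at most twice the maximum over the net.
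\end{proof}

\subsection{Concentration to the Kernel for Arbitrary Inputs}\label{sec:ker}

For Rademacher sums, the next lemma confines the usual logarithmic loss to rows that are strongly correlated.

\begin{lemma}[Rademacher Sums]\label{lem:sign}
Let $\A$ be deterministic with $\|\ba_j\|^2\le N$, and let $p\ge\log N$ be an integer. Let $V_1,\dots,V_m\subset[m]$ be such that $j\in V_l$ or $l\in V_j$ whenever $j\ne l$ and $|\ba_j^*\ba_l|>2N/p$. Write $V_T=\bigcup_{l\in T}V_l$ and
\[
D=\max_{|T|\le p}\|\A_T\|,\qquad D_V=\max_{|T|\le p}\|\A_{V_T}\|.
\]
For independent uniform signs $\xi_j$, the matrix $\bH=\sum_j\xi_j\ba_j\ba_j^*$ satisfies
\[
\|\bH\|_{L^{2p}}\le4\big(\sqrt{3N}\,\|\A\|+DD_V\big).
\]
\end{lemma}

\begin{proof}
Expand $f\in L^2(\{\pm1\}^m;\CC^N)$ as $f=\sum_Sf_S\prod_{j\in S}\xi_j$, so that $\|f\|^2=\sum_S\|f_S\|^2$. Multiplication by $\bH$ is the operator $\mathcal C+\mathcal C^*$, where
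\[
(\mathcal Cf)_S=\sum_{j\in S}\ba_j\,(\ba_j^*f_{S\setminus\{j\}}).
\]
Let $\mathcal P$ be the projection onto the terms with $|S|\le p$. For such a set $S$, let $S_1=\{j\in S:j\in V_{S\setminus\{j\}}\}$ and $S_0=S\setminus S_1$. Splitting the sum over $j$ accordingly, write $\mathcal P\mathcal C=\mathcal C_0+\mathcal C_1$. Distinct $j,l\in S_0$ have $|\ba_j^*\ba_l|\le2N/p$, so $\|\A_{S_0}\|^2\le3N$ by Gershgorin's theorem. Also $\|\A_{S_1}\|\le D$. Reindexing by $T=S\setminus\{j\}$ gives
\begin{align*}
\|\mathcal C_0f\|^2&\le3N\sum_{|T|<p}\ \sum_{j\in[m]}|\ba_j^*f_T|^2\le3N\|\A\|^2\|f\|^2,\\
\|\mathcal C_1f\|^2&\le D^2\sum_{|T|<p}\ \sum_{j\in V_T}|\ba_j^*f_T|^2\le D^2D_V^2\|f\|^2 .
\end{align*}
Hence $\mathcal H=\mathcal P(\mathcal C+\mathcal C^*)\mathcal P$ has norm at most $2(\sqrt{3N}\|\A\|+DD_V)$. Each multiplication by $\bH$ raises the degree by at most one, so $\bH^p\boldsymbol e_k=\mathcal H^p\boldsymbol e_k$ for the constant functions $\boldsymbol e_k$. Therefore
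\[
\E\|\bH\|^{2p}\le\E\operatorname{tr}\bH^{2p}=\sum_{k=1}^N\|\mathcal H^p\boldsymbol e_k\|^2\le N\|\mathcal H\|^{2p},
\]
and $N^{1/(2p)}\le2$ finishes the proof.
\end{proof}

The independence of the weights now allows us to construct the sets $V_l$ from $\bL$.

\begin{theorem}[Concentration to the Kernel]\label{thm:ker}
Let the data and the weights be i.i.d.\ samples from arbitrary distributions, let $|\phi|\le1$, and let $2\le r\le2N^{1/7}$. Then
\[
\|\A^*\A-m\bK\|_{L^r}\le C\Big(\sqrt{mN(1+\|\bK\|_{L^r})}+N(1+\|\bL\|_{L^r})\Big).
\]
\end{theorem}

\begin{proof}
Put $p=\lceil\max\{r,\log N\}\rceil\le CN^{1/7}$, $\ell=1+\|\bL\|$ and $\bF=\A\A^*-N\bL$. Given the data, Hoeffding's inequality for the real and imaginary parts gives
\begin{equation}\label{eq:hoef}
\PP_{\bomega}(|\bF_{l,j}|>y)\le4e^{-y^2/(4N)}.
\end{equation}

Let $U_l=\{l\}\cup\{j:|\bL_{l,j}|>1/p\}$. Since $\bL$ is positive semidefinite, $\sum_j|\bL_{l,j}|^2\le\|\bL\|\bL_{l,l}\le\|\bL\|$, and so $|U_l|\le p^2\ell$. Next, join distinct $l,j$ by an edge if $|\bF_{l,j}|>N/p$, and let $J$ be the sum of the degrees of this graph. Direct each edge towards an endpoint whose degree is at least that of the other, and let $O_l$ be the set of out-neighbors of $l$. Each element of $O_l$ has degree at least $|O_l|$, so $|O_l|\le\sqrt J$. The sets $V_l=U_l\cup O_l$ satisfy the hypothesis of Lemma \ref{lem:sign}, and $D_V\le D_U+D_O$ in the notation of that lemma.

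The bound $\|\A_S\|^2\le N|S|$ gives $DD_O\le pNJ^{1/4}$. Since $J\le m^2$, \eqref{eq:hoef} yields $\E J^p\le4m^{2p}e^{-N/(4p^2)}$. As $r\le4p$ and $N/p^3\ge cN^{4/7}$,
\begin{equation}\label{eq:DO}
\|DD_O\|_{L^r}\le2pN\sqrt m\,e^{-N/(16p^3)}\le C\sqrt{mN}.
\end{equation}

We claim that
\begin{equation}\label{eq:DU}
\|DD_U\|_{L^r}\le CN\|\ell\|_{L^r}+\sqrt{mN}.
\end{equation}
Note that $|U_T|\le p^3\ell$ for $|T|\le p$. If $m\ge Np^8$, then
\[
DD_U\le Np^2\sqrt\ell\le N\ell+Np^4\le N\ell+\sqrt{mN}.
\]
If $m<Np^8$, we use $T\subset U_T$ to write
\[
DD_U\le D_U^2\le N\|\bL\|+p^3\ell\max_{l,j}|\bF_{l,j}| .
\]
Given the data, $\ell$ is fixed. By \eqref{eq:hoef}, the conditional $L^r$ norm of the maximum is at most $C\sqrt{N(r+\log 2m)}\le C\sqrt{Np}$. Since $p^{7/2}\le C\sqrt N$, \eqref{eq:DU} holds in this case too.

Let $Z=\|\A^*\A-m\bK\|_{L^r}$. Given the weights, the matrices $\ba_j\ba_j^*$ are independent with mean $\bK$, so symmetrization gives $Z\le2\|\bH\|_{L^r}$. Moreover $\|\A\|_{L^r}^2\le m\|\bK\|_{L^r}+Z$. Lemma \ref{lem:sign}, \eqref{eq:DO} and \eqref{eq:DU} now imply
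\[
Z\le C\Big(\sqrt{N(m\|\bK\|_{L^r}+Z)}+\sqrt{mN}+N\|\ell\|_{L^r}\Big).
\]
The term $C\sqrt{NZ}\le Z/2+C^2N/2$ can be absorbed, which proves the theorem.
\end{proof}

\subsection{The Gaussian Kernel Matrix}\label{sec:gauss}

For Gaussian inputs, $\bK_{k,l}=G(\bw_k,\bw_l)$, where the $\bw_k=\bomega_k/\sigma$ are standard normal vectors and $G(\bw,\bw')=\exp(-t^2\|\bw-\bw'\|^2/2)$. Set
\[
b=\tfrac12\big(1+\sqrt{1+4t^2}\big),\qquad\lambda=b^{-d}.
\]
Then $b^2=b+t^2$, and $\lambda\ge e^{-s}$ because $b\le1+t^2$. Completing the square shows that $f(\bw)=\exp(-(b-1)\|\bw\|^2/2)$ satisfies $\E_{\bw'}[G(\bw,\bw')f(\bw')]=\lambda f(\bw)$; see also \cite[Section 4.3.1]{RW}. Since $f>0$, the Schur test shows that $\lambda$ is the norm of the integral operator with kernel $G$ on Gaussian $L^2$. Condition \eqref{eq:iff} reads $N\lambda\to0$ and $sN^{-4/d}\to\infty$. Observe that $N\lambda\to0$ forces $s\ge\log N$ for large $N$.

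\begin{theorem}[Threshold for the Kernel]\label{thm:gauss}
In the setting of Theorem \ref{thm:iff}, the following are equivalent: (a) $\|\bK-\bI_N\|\to0$ in probability; (b) $\|\bK-\bI_N\|_{L^2}\to0$; (c) condition \eqref{eq:iff} holds.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} The matrix $\bK$ is the Gram matrix of the independent unit vectors $\psi_k=\phi(\cdot,\bomega_k)\in L^2(\mu)$, so $\|\bK\|=\|\sum_k\psi_k\psi_k^*\|$. The partial sums increase in the semidefinite order, and $\PP(\|\bK\|>2)\to0$. By Lemma \ref{lem:HJ}, $\E\|\bK\|^4$ stays bounded. Uniform integrability gives (b).

\emph{(b) implies (c).} Normalize $f$ so that $\E f(\bw)^2=1$. Split $(f(\bw_k))_{k\in[N]}$ into independent vectors $\by_1,\by_2$ of lengths $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$, and let $\bK'$ be the corresponding off-diagonal block of $\bK$. By the Cauchy--Schwarz inequality,
\[
N_1N_2\lambda=\E[\by_1^T\bK'\by_2]\le\sqrt{N_1N_2}\,\|\bK-\bI_N\|_{L^2}.
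\]
Hence $N\lambda\to0$. Suppose that $s\le s_0N^{4/d}$ along a subsequence, with $s_0$ fixed. Since $s\to\infty$, eventually $N^{2/d}\ge2$. The ball of radius $2\sqrt d$ has Gaussian measure at least $3/4$. With $\varrho=8\sqrt d\,N^{-2/d}$, it can be partitioned into at most $(1+4\sqrt d/\varrho)^d\le N^2$ cells of diameter at most $2\varrho$. With probability tending to one it contains at least $N/2$ of the $\bw_k$. By the birthday bound, which is smallest for equally likely cells, two of them share a cell with probability at least $c$. The corresponding entry of $\bK$ is at least $e^{-2t^2\varrho^2}\ge e^{-128s_0}$, contradicting (b).

\emph{(c) implies (a).} We split the off-diagonal entries at the level $\tau=(\log N)^{-40}$. Bounding the Gaussian density by its maximum, a ball of radius $\varrho$ has measure at most $(e\varrho^2/d)^{d/2}$. Thus, for all $\bw$ and $0<y<1$,
\begin{equation}\label{eq:ball}
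\PP_{\bw'}\big(G(\bw,\bw')>y\big)\le\big(2e\log(1/y)/s\big)^{d/2}.
\end{equation}
For fixed $y$ this is $o(N^{-2})$, so $\max_{k\ne l}\bK_{k,l}\to0$ in probability. For $y=\tau$ and large $N$, it is at most $s^{-7d/16}\le N^{-7/4}$, because $s\ge\max\{\log N,N^{4/d}\}$. The probability that some row has two off-diagonal entries above $\tau$ is therefore at most $N^3N^{-7/2}$. Outside this event the entries above $\tau$ form a matching, and the norm of that part of $\bK-\bI_N$ is its largest entry. This tends to zero in probability.

For the other entries, let $\Omega=\R^d$ if $t^2\ge1/32$, and $\Omega=\{\bw:\|\bw\|^2\ge d/2\}$ otherwise. In the second case $d\ge32\log N$ and $\PP(\bw\notin\Omega)\le e^{-d/16}\le N^{-2}$. So in both cases all the $\bw_k$ lie in $\Omega$ with probability tending to one. Define
\[
R(\bw,\bw')=G(\bw,\bw')\,1_{\{G(\bw,\bw')\le\tau\}}1_\Omega(\bw)1_\Omega(\bw').
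\]
It remains to bound the matrix $\bR=(R(\bw_k,\bw_l))_{k,l}$, which has zero diagonal. Since $0\le R\le G$, the operator with kernel $R$ has norm at most $\lambda$. We claim that
\begin{equation}\label{eq:nu}
\nu:=\sup_{\bw}\E_{\bw'}R(\bw,\bw')^2\le\tau^{1/40}\lambda=\lambda/\log N.
\end{equation}
For $0<a<2$ we have $R^2\le\tau^{2-a}G^a$ and
\[
\E_{\bw'}G(\bw,\bw')^a=(1+at^2)^{-d/2}\exp\Big(-\frac{at^2\|\bw\|^2}{2(1+at^2)}\Big).
\]
If $t^2\ge1/32$, take $a=2-1/40$. Then $b\ge40/39$, so $1+at^2\ge1+t^2+t^2/b=b^2$ and the expectation is at most $\lambda$. If $t^2<1/32$, take $a=3/2$. For $\bw\in\Omega$, the inequality $\log(1+y)\ge y/(1+y)$ bounds the expectation by $\exp\big(-\frac{3as}{4(1+at^2)}\big)\le e^{-s}\le\lambda$. This proves \eqref{eq:nu}.

By \eqref{eq:dec}, it suffices to bound the block $\bR'$ with rows $I$ and columns $I^c$, uniformly over fixed $I\subset[N]$. Given $(\bw_k)_{k\in I}$, its columns $\by_l$ are independent. Their second moment matrix is the Gram matrix $\boldsymbol\Gamma$ of the functions $R(\bw_k,\cdot)$, $k\in I$. Applying Lemma \ref{lem:rud} to the columns, and then to these functions, gives
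\[
\E\|\bR'\|^2\le2N\,\E\|\boldsymbol\Gamma\|+C\log N\;\E\max_l\|\by_l\|^2,\qquad
\E\|\boldsymbol\Gamma\|\le2N\lambda^2+C\nu\log N .
\]
Given $\bw_l$, the quantity $\|\by_l\|^2$ is a sum of independent terms in $[0,\tau^2]$ with total mean at most $N\nu$. Hence $\E\exp(\|\by_l\|^2/\tau^2)\le\exp(2N\nu/\tau^2)$, and $\E\max_l\|\by_l\|^2\le2N\nu+\tau^2\log N$. Using \eqref{eq:nu}, we conclude that
\[
\E\|\bR'\|^2\le C\big((N\lambda)^2+N\lambda+\tau^2\log^2N\big)\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorems \ref{thm:under} and \ref{thm:over}]
Put $u=\log(10N/\delta)\ge h(1)$. If $u\le N$, let $k\in[N]$ be minimal with $h(k)\ge u$, and otherwise let $k=N$. Since $h(k)\le h(k-1)+h(1)$ for $k\ge2$, we have $h(k)\le2u$ in both cases. Thus $h(\min\{72k,N\})\le144u$. By \eqref{eq:d} and Lemma \ref{lem:rip}, the hypothesis on $\bW$ in Theorem \ref{thm:mom} holds with probability at least $1-e^{-u}$.

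Fix such weights. By \eqref{eq:s} and \eqref{eq:m}, Theorems \ref{thm:mom} and \ref{thm:cov} apply and give
\[
\|m^{-1}\A^*\A-\bK\|\le C\sqrt{(N+u)/m}\le\eta/2
\]
with conditional probability at least $1-5e^{-u}$. For $j\ne l$,
\[
0\le\bK_{j,l}=\exp\big(-s\|\bW(\boldsymbol e_j-\boldsymbol e_l)\|^2/2\big)\le e^{-(1-\varepsilon)s}\le\eta/N .
\]
Hence $\|\bK-\bI_N\|\le\eta$, and \eqref{eq:conc} holds with probability at least $1-6e^{-u}\ge1-\delta$. If $\eta\ge2\delta$, then $0\le\E\bK_{j,l}\le\eta/N+e^{-u}\le3\eta/(2N)$. On the same event we get $\|\bK-\E\bK\|\le3\eta/2$, which gives the second conclusion.

The entries of $\A$ depend only on $t$ and on the inner products of the standardized inputs. Theorem \ref{thm:over} is therefore Theorem \ref{thm:under} applied to $\A^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
For the upper bound, apply Theorem \ref{thm:ker} to $\phi/B$ and use the triangle inequality. Every resulting term is at most $C_B\Delta_r$, because $\|\bL\|_{L^r}\ge\E\bL_{1,1}=1$ and
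\[
\sqrt{N\|\bK-\bI_N\|_{L^r}/m}\le N/m+\|\bK-\bI_N\|_{L^r}.
\]

For the lower bound, let $X=\|m^{-1}\A^*\A-\bI_N\|_{L^r}$. Jensen's inequality gives $\|\bK-\bI_N\|_{L^r}\le X$. Given the weights, $(\A^*\A)_{k,1}$ is a sum of $m$ i.i.d.\ terms. For $k\neq1$ this implies
\[
\E|(\A^*\A)_{k,1}|^2\ge m\,\E_{\bx}\big(\E_{\bomega}|\phi(\bx,\bomega)|^2\big)^2\ge m .
\]
Summing over $k$ gives $X^2\ge(N-1)/m$, so $\sqrt{N/m}\le2X$.

Finally, split $\A=[\bB_1\ \bB_2]$ into blocks with $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$ columns. Fix the data and a unit top eigenvector $\by$ of $\bL$. The blocks are then independent, with $\E_{\bomega}\bB_1\bB_1^*=N_1\bL$ and $\E_{\bomega}\bB_2\bB_2^*=N_2\bL$. Therefore
\begin{align*}
N_1N_2\|\bL\|^2=\E_{\bomega}\big[\by^*\bB_1(\bB_1^*\bB_2)\bB_2^*\by\big]
&\le\big(\E_{\bomega}\|\bB_1^*\bB_2\|^2\big)^{1/2}\big(\E_{\bomega}\|\bB_1^*\by\|^2\,\E_{\bomega}\|\bB_2^*\by\|^2\big)^{1/2}\\
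&\le\big(\E_{\bomega}\|\bB_1^*\bB_2\|^r\big)^{1/r}\sqrt{N_1N_2}\,\|\bL\| .
\end{align*}
The matrix $\bB_1^*\bB_2$ is a submatrix of $\A^*\A-m\bI_N$, and $\sqrt{N_1N_2}\ge N/3$. Taking the $L^r$ norm over the data gives $\frac Nm\|\bL\|_{L^r}\le3X$. The three bounds add up to $\Delta_r\le6X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chi}]
Both $\bK$ and $\bL$ have unit diagonal, and Fubini's theorem gives $\E|\bK_{1,2}|^2=\E|\bL_{1,2}|^2=\chi^2$. Comparison with the Frobenius norm yields $\|\bK-\bI_N\|_{L^2}\le N\chi$ and $\|\bL\|_{L^2}\le1+m\chi$. Now apply Theorem \ref{thm:two} with $r=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Assume that $m/N\to\infty$ and \eqref{eq:iff} holds. Theorem \ref{thm:gauss} gives $\|\bK-\bI_N\|_{L^2}\to0$. The matrix $\bL$ is built from the same kernel $G$ at $m$ standard normal points. Divide $[m]$ into $q\le4m/N$ groups of size at most $\lfloor N/2\rfloor$. Each of the $q^2$ resulting blocks of $\bL-\bI_m$ is distributed as a submatrix of $\bK-\bI_N$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, so
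\[
\frac Nm\|\bL\|_{L^2}\le\frac Nm+4\|\bK-\bI_N\|_{L^2}.
\]
Hence $\Delta_2\to0$, and Theorem \ref{thm:two} gives convergence in mean square.

Conversely, assume convergence in probability. Then $m/N\to\infty$ by \eqref{eq:noise}. Given the weights, choose a unit vector $\bv$ with $|\bv^*(\bK-\bI_N)\bv|=\|\bK-\bI_N\|$. By \eqref{eq:var} and Chebyshev's inequality, with conditional probability at least $3/4$,
\[
\|m^{-1}\A^*\A-\bI_N\|\ge\|\bK-\bI_N\|-2\sqrt{N(1+\|\bK-\bI_N\|)/m}.
\]
For fixed $y>0$ and large $N$, the right-hand side exceeds $y/2$ whenever $\|\bK-\bI_N\|>y$. Thus $\|\bK-\bI_N\|\to0$ in probability, and Theorem \ref{thm:gauss} gives \eqref{eq:iff}.
\end{proof}

\section{Summary}

In logarithmic dimension, a random Fourier feature matrix is well-conditioned with the same order of samples as a Gaussian matrix, at every failure probability, once $\gamma^2\sigma^2$ exceeds $\log(N/\eta)$ by a fixed factor larger than one. For bounded activations and arbitrary inputs, the size of the error is determined by $N/m$ and the kernel matrices $\bK$ and $\bL$. For Gaussian inputs this gives the exact range of concentration in all dimensions. We have not optimized $C_1$, $C_2$ or $C_B$, and unbounded activations such as ReLU are not covered.

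\appendix
\section{Useful Lemmata}

The following known results are used above.

\begin{lemma}[Restricted isometry, {\cite[Theorem 9.2]{FR}}]\label{lem:rip}
Let $\sqrt d\,\bW\in\R^{d\times N}$ have independent standardized subgaussian entries with parameters $\beta,\kappa$. Let $k\in[N]$ and $\varepsilon,\delta\in(0,1)$, and suppose $d\ge C(\beta,\kappa)\varepsilon^{-2}(k\log(eN/k)+\log(2/\delta))$. With probability at least $1-\delta$, every $\bz$ with at most $k$ nonzero entries satisfies $\big|\|\bW\bz\|^2-\|\bz\|^2\big|\le\varepsilon\|\bz\|^2$.
\end{lemma}

\begin{lemma}[Rudelson \cite{Rud}]\label{lem:rud}
Let $\by_1,\dots,\by_n$ be independent bounded random vectors in a separable Hilbert space, with $n\le N$. Then
\[
\E\Big\|\sum_l\by_l\by_l^*\Big\|\le2\Big\|\sum_l\E\by_l\by_l^*\Big\|+C\log N\;\E\max_l\|\by_l\|^2 .
\]
\end{lemma}

This form follows by symmetrization from the inequality
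\[
\E_\xi\Big\|\sum_l\xi_l\by_l\by_l^*\Big\|\le C\sqrt{\log N}\,\max_l\|\by_l\|\,\Big\|\sum_l\by_l\by_l^*\Big\|^{1/2}
\]
of \cite{Rud}, applied in the span of the $\by_l$, whose dimension is at most $N$.

\begin{lemma}[Hoffmann-J{\o}rgensen, {\cite[Proposition 6.8]{LT}}]\label{lem:HJ}
Let $S_1,\dots,S_N$ be the partial sums of independent random elements of a separable Banach space, each of norm at most one. If $\PP(\max_k\|S_k\|>y)\le1/512$, then $\E\max_k\|S_k\|^4\le C(1+y^4)$.
\end{lemma}

\begin{lemma}[Lower tail estimate, a special case of \cite{MS}]\label{lem:MS}
If at least $n\ge1$ of the real numbers $c_j$ have modulus at least $1/2$, and the $\xi_j$ are independent uniform signs, then $\PP(\sum_j\xi_jc_j>yn)\ge ce^{-Cy^2n}$ for $0<y\le c$.
\end{lemma}

\end{document}
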